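# Monotone survival processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exchangeable sequence of failure times is *monotone* if postponing an observed failure never worsens the prognosis for the next individual. The pilgrim process is an example. We show that, once ties are possible, this qualitative property nearly determines statistical inference. We assume a boundedness condition on the law of four observations, but no Markov, neutrality or conjugacy property. For every $n$ and every sample, the predictive distribution is then within $\Theta/n$ of the empirical distribution, where $\Theta$ is read from the law of two observations. A one-sided form of the bound remains useful when $\Theta=\infty$, and the pilgrim process shows it to be sharp. When $\Theta$ is finite, the posterior is within $O(\log n/n)$ of the Bayesian bootstrap, so the Bernstein–von Mises theorem holds at every sampling distribution. Under right censoring, prediction is within $O(1/n)$ of the Kaplan–Meier estimator. Nearby failures are tied according to the Ewens weights and, under further regularity, the number of distinct failure times in an interior interval grows at most logarithmically.

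## 1. Introduction

A reasonable demand on a model for lifetimes is that good news should not be bad news. If one recorded lifetime is corrected upward, the probability that the next individual survives to a given age should not fall. For an exchangeable sequence $T_1,T_2,\ldots$ this seems to ask very little. It holds for independent sequences, which learn nothing, for Bayesian models with monotone likelihood ratio, which learn one parameter, and for the Dirichlet process.

It also holds for the pilgrim process of Dempsey and McCullagh (2014a), because tolls fall as travellers pass. In that process the hotel taxes reproduce the Kaplan–Meier estimator in a limit, and tied failures carry the weights $\Gamma(d)$ of the Ewens sampling formula. Both facts come from explicit formulae. It is natural to ask whether they are accidents of a tractable model or consequences of a principle.

We show that both follow from monotonicity. Let $\theta(t)$ be the density of near ties at $t$ divided by the density of exact ties, and let $\Theta$ be its integral. Under a mild condition on $(T_1,\ldots,T_4)$, every monotone exchangeable sequence satisfies
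$$
\Bigl|\,\mathrm{pr}(T_{n+1}>y\mid T_1,\ldots,T_n)-\frac{\#\{i\le n:T_i>y\}}{n}\Bigr|\le\frac{\Theta}{n}
$$
for all $n$, all $y$ and all data. Nothing is assumed about how the prior was constructed.

Nonparametric priors can be inconsistent (Diaconis and Freedman, 1986), and consistent ones can converge too slowly (Kim and Lee, 2004). Good behavior is usually established one family at a time, from a formula for the posterior. Here an order axiom takes the place of the formula. When $\Theta<\infty$, it implies consistency at the parametric rate and a Bernstein–von Mises theorem, whatever the sampling distribution.

### 1.1 Outline

Section 2 defines monotone processes, and Section 3 gives examples. Section 4 states the main results, on ties, prediction, the posterior and the number of blocks. Section 5 relates them to earlier work, and Section 6 treats censoring. Proofs are in Appendix A.

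## 2. Monotone processes

Let $T_1,T_2,\ldots$ be infinitely exchangeable, with values in an open interval $I=(\alpha,\omega)$ and directing random measure $P$. Write $T[n]=(T_1,\ldots,T_n)$, and let $K(x;\cdot)$ be the law of $T_{n+1}$ given $T[n]=x$. Put
$$
F(x;y)=K(x;(\alpha,y]),\qquad S(x;y)=1-F(x;y).
$$
The number of failures by time $y$ is $N(y)=\#\{i:x_i\le y\}$, and the number at risk is $R(y)=n-N(y)$. In a list of data, $t^a$ stands for $a$ copies of $t$.

**Definition 2.1.** The process is *monotone* if the kernels $K$ have versions on $I^n$, $n\ge1$, such that $x\le x'$ coordinatewise implies $S(x;y)\le S(x';y)$ for all $y$.

We fix such versions. By averaging over permutations we may take them to be symmetric in $x$.

Any process can be played as a game of pilgrim's monopoly. Traveller $n+1$ has standard exponential funds, and the cost of passing $y$ is $-\log S(T[n];y)$. The distinct destinations are the hotels. Monotonicity says that no traveller's bill rises when a predecessor goes farther.

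Let $f_{d_1,\ldots,d_k}(t_1,\ldots,t_k)$ be the density of the event that the first $d_1$ times equal $t_1$, the next $d_2$ equal $t_2$, and so on. The $t_j$ are distinct, but need not be in increasing order. Thus, off the diagonals,
$$
f_{d_1,\ldots,d_k}(t_1,\ldots,t_k)\,dt_1\cdots dt_k=E\prod_{j=1}^k P\{t_j\}^{d_j-1}P(dt_j).
$$

**Definition 2.2.** The process is *regular* if $T_1$ has a density, $f_{1,1}$ and $f_{1,1,1}$ exist and are locally bounded, and $f_{2,2}$ is locally bounded away from zero. It is *fully regular* if, for every number $k$ of blocks, $f_{1,\ldots,1}$ exists and is locally bounded and $f_{2,\ldots,2}$ is locally bounded away from zero. Here "locally" means on compact subsets of $I^k$.

Regularity concerns only four observations, and it requires no continuity. It says that ties can occur anywhere and that untied values do not pile up.

The *tie intensity* of a regular process is
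$$
\theta(t)=\frac1{f_2(t)}\,\lim_{\epsilon\to0}\frac1\epsilon\int_0^\epsilon f_{1,1}(t-u,t)\,du. \tag{2.1}
$$
The limit is a weak-star limit in $L^\infty_{\rm loc}$. It exists along some sequence of values of $\epsilon$, and we fix any such sequence. If $f_{1,1}$ is continuous, then $\theta(t)=f_{1,1}(t,t)/f_2(t)$. We write
$$
\Theta(s,t)=\int_s^t\theta(u)\,du,\qquad \Theta=\Theta(\alpha,\omega).
$$
For a Dirichlet process, $\theta$ is the density of the parameter measure and $\Theta$ is its total mass.

## 3. Illustration by example

Take $\alpha=0$, and consider the beta process of Hjort (1990) with Lévy measure $\theta(t)p^{-1}(1-p)^{\rho(t)-1}dp\,dt$. Here $\theta$ and $\rho$ are positive and smooth on $[0,\omega)$, and $\int\theta/\rho=\infty$. The predictive hazard has density $\theta/(\rho+R)$, with an atom $d/(\rho+R+d)$ at a hotel with $d$ occupants. Hence
$$
S(x;y)=\frac{\rho(y)+R(y)}{\rho(0)+n}\exp\Bigl(-\int_0^y\frac{\theta(s)+\rho'(s)}{\rho(s)+R(s)}\,ds\Bigr). \tag{3.1}
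$$
The process is fully regular with tie intensity $\theta$, and it is monotone if $\theta+\rho'\ge0$. This includes the Dirichlet process, for which $\rho(t)=\Theta(t,\omega)$, and the pilgrim process, for which $\theta=\nu$ and $\rho$ are constant.

Monotone processes need not be neutral to the right. Fix $\theta$, and take a family $\rho_\lambda$ of the above kind with $\rho_\lambda$ increasing and $\rho_\lambda'$ non-increasing in $\lambda$. Give $\lambda$ a prior distribution. The likelihood is proportional to
$$
\prod_{i=1}^n\frac1{\rho_\lambda(0)+n-i}\exp\Bigl(-\int_0^{x_{(i)}}\frac{\theta+\rho_\lambda'}{\rho_\lambda+n-i}\,ds\Bigr).
$$
Increasing $x$ therefore increases the posterior of $\lambda$ in the likelihood ratio order. The survivor function increases in $x$ by (3.1), and it increases in $\lambda$ because the hazards decrease. So the mixture is monotone. Examples are the pilgrim process with any prior on $\rho$, and the family $\theta=1$, $\rho_\lambda(t)=\lambda(1-t)$ on $(0,1)$ with any prior on $\lambda\in(0,1]$.

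## 4. Key behavior

Throughout this section the process is monotone and regular.

### 4.1 Ties

**Theorem 4.1.** *For almost every $t$ the following holds for all $n$. As $x\to t^n$, a value that occurs $d$ times in $x$ receives predictive mass $(d/n)K(t^n;\{t\})+o(1)$. Moreover, for $a,b\ge1$ and in the sense of (2.1),*
$$
\frac1\epsilon\int_0^\epsilon f_{a,b}(t-u,t)\,du\;\longrightarrow\;\theta(t)\,\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b)}\,f_{a+b}(t). \tag{4.1}
$$

Thus nearby hotels fill by the Chinese restaurant rule. The factor in (4.1) is the one by which the Ewens formula changes when a block is split in two.

**Remark 1.** The factor for $(a,b)=(2,1)$ is half that for $(1,1)$. For a Pitman–Yor process with discount $\sigma>0$ and a positive continuous base density, the ratio is $(1-\sigma)/(2-\sigma)$. That process is therefore not monotone.

### 4.2 Prediction

The following is the main result. A bound is read as zero if its prefactor vanishes or its integral is infinite.

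**Theorem 4.2.** (i) *For every $n\ge1$, $x\in I^n$ and $y\in I$,*
$$
S(x;y)\ge\frac{R(y)}n\exp\Bigl(-\frac{\Theta(\alpha,y)}{R(y)}\Bigr),\qquad
F(x;y)\ge\frac{N(y)}n\exp\Bigl(-\frac{\Theta(y,\omega)}{N(y)}\Bigr). \tag{4.2}
$$
*In particular,*
$$
-\Theta(y,\omega)\le nF(x;y)-N(y)\le\Theta(\alpha,y). \tag{4.3}
$$
(ii) *Suppose only that $\Theta(\alpha,\tau)<\infty$, where $\tau\in I$. Then, for every $\epsilon>0$,*
$$
\sup_{x\in(\alpha,\tau]^n}\ \sup_{y}\ \bigl|S(x;y)-R(y)/n\bigr|=O(n^{-1+\epsilon}).
$$

**Remark 2.** The first bound in (4.2) is sharp. In the pilgrim process, let the failures before $y$ tend to the origin and let $\rho\to0$. Then (3.1) tends to the bound.

**Remark 3.** Ties are essential, since independent sequences are monotone. The restriction to bounded data in (ii) is also essential. If the pilgrim parameter $\rho$ has a prior with unbounded support, sending one observation to infinity makes $S(x;y)\to1$ for every $y$.

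### 4.3 The posterior distribution

Continue the data $x$ by sampling successively from $K$, and let $P_x$ be the limiting empirical distribution. For almost every $x$, the law of $P_x$ is the posterior law of $P$. Let $B$ be the distribution function of a Dirichlet process with parameter $n$ times Lebesgue measure on $[0,1]$. The increments $B(j/n)-B((j-1)/n)$ are uniform spacings, so $y\mapsto B(N(y)/n)$ is the Bayesian bootstrap of Rubin (1981).

**Theorem 4.3.** (i) *Let $\Theta<\infty$. Then $P_x$ exists for every $x$, and it can be coupled with $B$ so that, for all $y$,*
$$
B\Bigl(\frac{N(y)-\Theta(y,\omega)}n\Bigr)\le P_x(\alpha,y]\le B\Bigl(\frac{N(y)+\Theta(\alpha,y)}n\Bigr). \tag{4.4}
$$
*Consequently*
$$
E\sup_y\bigl|P_x(\alpha,y]-B(N(y)/n)\bigr|\le\lceil\Theta\rceil\,\frac{1+\log n}{n}.
$$
*Suppose the data are independent draws from any distribution function $F_0$ on $I$. Then, for almost every data sequence, $\sqrt n\,\{P_x(\alpha,\cdot\,]-N(\cdot)/n\}$ converges in law, in the uniform norm, to a Brownian bridge composed with $F_0$.*

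(ii) *If only $\Theta(\alpha,\tau)<\infty$, there is a coupling with $E|P_x(\alpha,y]-B(N(y)/n)|=O(n^{-1+\epsilon})$, uniformly over $y\le\tau$ and almost all $x\in(\alpha,\tau]^n$.*

### 4.4 Number of blocks

**Theorem 4.4.** *Suppose that the process is fully regular. Let $y<y'$ be points of $I$ with $\Theta(\alpha,y')<\infty$, and let $k_n$ be the number of distinct values of $T[n]$ in $(y,y']$. Almost surely on the event that $P$ charges both $(\alpha,y]$ and $(y',\omega)$, the ratio $k_n/\log n$ converges to a finite limit. If $P$ charges every open subinterval of $I$, the limit is at most $\Theta(y,y')$.*

So $P$ has neither a diffuse part nor power-law frequencies in such an interval. The Ewens rate, attained by the Dirichlet process, is the largest possible. The $\log^2n$ hotels of the pilgrim process arise because the occupied part of the route has length of order $\log n$.

## 5. Connections with the literature

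### 5.1 Characterization by prediction

Dempsey and McCullagh (2014a,b) single out the pilgrim process, among homogeneous Markov survival processes, by weak continuity of its predictions. Their comparison of exact ties with near ties is the starting point for Theorem 4.1. Other characterizations prescribe the form of the prediction or the statistics on which it may depend. Examples are Lo (1991) for the Dirichlet process and Walker and Muliere (1999) for a neutral to the right prior.

Monotonicity is a classical notion. Such sequences are called conditionally increasing in reliability theory (Barlow and Proschan, 1975). The idea appears in economics in Milgrom (1981) and Bikhchandani, Segal and Sharma (1992). Generating lifetimes from exponential funds is the total hazard construction (Norros, 1986). We know of no earlier result deriving a rate of learning from monotonicity.

### 5.2 Bayesian asymptotics

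Kim and Lee (2004) prove a Bernstein–von Mises theorem for neutral to the right priors whose Lévy density is suitably smooth at zero. Franssen and van der Vaart (2021) treat the Pitman–Yor process, where a bias appears. Both rely on the explicit posterior. Camerlenghi, Dolera, Favaro and Mainini (2022) obtain Wasserstein contraction rates for general priors by assuming a quantitative Lipschitz bound on the posterior.

The closest result to Theorem 4.2 is due to Berti, Crimaldi, Pratelli and Rigo (2009). They show that predictive and empirical distributions differ by $O(1/n)$ when the process has a sufficiently regular density with respect to a Dirichlet law. Their conclusion holds almost surely under the prior, whereas (4.3) holds for every sample, with an explicit constant and no reference law. Our proof of Theorem 4.4 uses the martingale $nF-N$, which also appears in their work.

The construction of $P_x$ by forward sampling is the predictive resampling of Fong, Holmes and Walker (2023). Limit theory for the Bayesian bootstrap is due to Lo (1987, 1993).

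## 6. Extension to right censoring

Let $D$ be a record of $n$ individuals, giving $T_i$ exactly for some and only $T_i>c_i$ for the others. Let $S_D(t)=\mathrm{pr}(T_{n+1}>t\mid D)$. At a failure time $v$, let $d_v$ be the number of failures and $r_v$ the number at risk, including those who fail. The Kaplan–Meier estimator and the censored Bayesian bootstrap of Lo (1993) are
$$
\hat S_D(t)=\prod_{v\le t}(1-d_v/r_v),\qquad S_D^*(t)=\prod_{v\le t}(1-h_v),
$$
where the $h_v$ are independent beta$(d_v,r_v-d_v)$ variables. Monotonicity is still assumed only for uncensored data.

**Theorem 6.1.** *Let the process be monotone and regular, with $\Theta<\infty$. Fix $y\in I$ and $\delta>0$. For any censoring times, and almost every $D$ in which at least $\delta n$ individuals are known to survive beyond $y$,*
$$
\sup_{t\le y}|S_D(t)-\hat S_D(t)|\le\frac{\Theta\,e^{4/\delta^2}}{\delta n}.
$$
*Moreover, $P$ given $D$ can be coupled with $S_D^*$ so that*
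$$
E\sup_{t\le y}|P(t,\omega)-S_D^*(t)|\le C\,(1+\log n)^2/n,
$$
*where $C$ depends only on $\Theta$ and $\delta$.*

Thus the posterior and the censored bootstrap are indistinguishable on the $\sqrt n$ scale.

## 7. Summary

The pilgrim process links the Kaplan–Meier estimator with the Ewens sampling formula. We have shown that the link follows from exchangeability, regular ties and monotone prediction. Monotonicity forces the Ewens weights on nearby failures, and those weights limit how far prediction can stray from the data. When the tie intensity is integrable, all such priors lead to the same inferences up to terms of order $1/n$, apart from logarithms. We have not classified the monotone processes, and the mixtures in Section 3 show that the class is large.

## Appendix A. Technical arguments

Clearly $f_d\le f_{1,\ldots,1}$, and Jensen's inequality gives $f_{m,m}\ge f_{2,2}^{m-1}/f_{1,1}^{m-2}$ for $m\ge2$. So all densities with two or three blocks are locally bounded, and all densities with one or two blocks are locally bounded away from zero.

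For almost every $(s,t)$, the measure $K(s^a,t^b;\cdot)$ has atoms $f_{a+1,b}/f_{a,b}$ at $s$ and $f_{a,b+1}/f_{a,b}$ at $t$. Elsewhere it has density $f_{a,b,1}(s,t,\cdot)/f_{a,b}(s,t)$, which is uniformly bounded when all arguments lie in a compact set. The analogous statement holds for $K(t^n;\cdot)$. Call such pairs and points *good*.

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *For all $t$ outside a countable set and all $0\le j\le n$, the quantity $F(x;y)$ has a limit $G_{j,n}(t)$ as $x\to t^n$ and $y\to t$ with $N(y)=j$.*

*Proof.* Work in a compact subinterval. Let $(x,y)$ and $(x',y')$ both have count $j$, and let every coordinate of $(x,y)$ be below every coordinate of $(x',y')$. Choose good $s$ and $t$ slightly above $y$ and $y'$, and put $w=(s^j,t^{n-j})$. After sorting, $x\le w\le x'$. Hence
$$
F(x';y')\le F(w;y')\le F(w;s)+C(y'-s)\le F(x;s)+C(y'-s).
$$
Letting $s\downarrow y$ gives $F(x';y')-Cy'\le F(x;y)-Cy$.

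Let $\psi^-(t)\le\psi^+(t)$ be the lower and upper limits in question. We have shown that $\psi^+(t')-Ct'\le\psi^-(t)-Ct$ for $t<t'$. The open intervals $(\psi^-(t)-Ct,\psi^+(t)-Ct)$ are therefore disjoint, and only countably many are non-empty. ∎

Each $G_{j,n}$ is continuous on the set where it is defined. Taking $x=t^n$ shows that $G_{0,n}(t)=F(t^n;t-)$ and $G_{n,n}(t)=F(t^n;t)$. Put
$$
A_n=G_{n,n}-G_{0,n},\qquad \gamma_{j,n}=(G_{j,n}-G_{0,n})/A_n,
$$
noting that $A_n=f_{n+1}/f_n>0$ almost everywhere. As $x\to t^n$, a block occupying ranks $i+1,\ldots,j$ has predictive mass tending to $(\gamma_{j,n}-\gamma_{i,n})A_n$. We must show that $\gamma_{j,n}=j/n$.

*Step 1: two nearby blocks.* A bar denotes the limit, as in (2.1), of a density evaluated at $(t-u,t,\ldots)$ and averaged over $0<u<\epsilon$. Let $n=a+b$. By Lemma A.1, $f_{a+1,b}/f_{a,b}\to\gamma_{a,n}A_n$ and $f_{a,b+1}/f_{a,b}\to(1-\gamma_{a,n})A_n$ boundedly as $u\to0$. By induction every $\bar f_{a,b}$ exists, and $c_{a,b}=\bar f_{a,b}/f_{a+b}$ satisfies
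$$
c_{1,1}=\theta,\qquad c_{a+1,b}=\gamma_{a,n}c_{a,b},\qquad c_{a,b+1}=(1-\gamma_{a,n})c_{a,b}. \tag{A.1}
$$
The lower bounds on $f_{a,b}$ make every $c_{a,b}$ positive, so $0<\gamma_{a,n}<1$ almost everywhere.

*Step 2: other observations do not affect $c_{a,b}$.* We claim that, for $e\ge1$,
$$
\bar f_{a,b,e}(t,z)=c_{a,b}(t)\,f_{a+b,e}(t,z)\quad\text{a.e.} \tag{A.2}
$$
The monotone map $t\mapsto K(t^n;\cdot)$ is weakly continuous outside a countable set. Since $s^n\le(s^a,t^b)\le t^n$, it follows that $K(s^a,t^b;\cdot)\to K(t^n;\cdot)$ weakly as $s\uparrow t$, for almost every $t$. If $\phi$ is continuous with compact support not containing $s$ or $t$, then
$$
\int\phi(z)f_{a,b,1}(s,t,z)\,dz=f_{a,b}(s,t)\int\phi(z)\,K(s^a,t^b;dz).
$$
Averaging and passing to the limit gives (A.2) for $e=1$.

Next,
$$
f_{a,b,e+1}(s,t,z)=f_{a,b,e}(s,t,z)\,K(s^a,t^b,z^e;\{z\}).
$$
The last factor is $F(\cdot\,;z)-F(\cdot\,;z-)$. Each of these two terms lies between its values for the data $(s^n,z^e)$ and $(t^n,z^e)$. For fixed $z$, the latter values are monotone in $t$, hence continuous at almost every $t$. So the factor tends to $K(t^n,z^e;\{z\})=f_{n,e+1}/f_{n,e}$, and (A.2) follows by induction.

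*Step 3: three nearby blocks.* Put $m=a+b$ and $n=m+e$. By (A.1) and (A.2),
$$
\frac{\bar f_{a+1,b,e}(t,z)}{\bar f_{a,b,e}(t,z)}=\gamma_{a,m}(t)\,K(t^m,z^e;\{t\})\quad\text{a.e.}
$$
Let $t<z$ both tend to a typical point $t_0$. The right side tends to $\gamma_{a,m}\gamma_{m,n}A_n$, evaluated at $t_0$. By Lemma A.1, the ratio $f_{a+1,b,e}/f_{a,b,e}$ is uniformly close to $\gamma_{a,n}A_n$ for $s<t<z$ near $t_0$. The same is then true of the left side. Repeating the argument with $z$ on the left and the block $t^b$ enlarged, and writing $\gamma'_{b,n}=1-\gamma_{n-b,n}$, we obtain
$$
\gamma_{a,n}=\gamma_{a,m}\gamma_{m,n},\qquad \gamma'_{b,n}=\gamma'_{b,m}\gamma'_{m,n}.
$$

Thus $\gamma_{a,n}=w_a/w_n$, where $w_n=1/\gamma_{1,n}$ and $w_1=1$. Computing $c_{a+1,b+1}$ from (A.1) in its two orders gives
$$
\gamma_{a,n}(1-\gamma_{a+1,n+1})=(1-\gamma_{a,n})\gamma_{a,n+1},\qquad 1\le a<n.
$$
This says that $w_{n+1}-w_n=w_{a+1}-w_a$. So $w$ has constant increments, and $\gamma'_{b,n}=(w_n-w_{n-b})/w_n$ is proportional to $b$ for $b<n$. By symmetry, $\gamma_{a,n}$ is proportional to $a$ for $a<n$. Hence $w_2=2$, $w_n=n$ and $\gamma_{a,n}=a/n$. Finally, (A.1) gives $c_{a,b}=\theta\,\Gamma(a)\Gamma(b)/\Gamma(a+b)$. ∎

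### A.2 Proof of Theorem 4.2

When a hotel slides to the right, the predictive mass behind it can grow only by what the hotel passes over. The Ewens weights determine that amount.

**Lemma A.2.** *Let $r\ge1$ and $e\ge0$. For almost every $z$, in the sense of distributions in $t\ne z$, both $F(z^e,t^r;t-)$ and $F(z^e,t^r;t)$ have derivative at most*
$$
\frac{\theta(t)}r\,K(z^e,t^r;\{t\}).
$$

*Proof.* If $z\notin[t-\epsilon,t]$, monotonicity gives, almost everywhere,
$$
F(z^e,t^r;t-)-F(z^e,(t-\epsilon)^r;(t-\epsilon)-)\le K(z^e,t^r;[t-\epsilon,t))=\frac{\int_0^\epsilon f_{1,r,e}(t-u,t,z)\,du}{f_{r,e}(t,z)}.
$$
Divide by $\epsilon$. By (4.1) and (A.2), the right side converges weak-star to $(\theta/r)f_{r+1,e}/f_{r,e}$. This proves the first bound as a distribution in $(t,z)$, and hence for almost every $z$.

For the second bound use the interval $(t,t+\epsilon]$. Replacing the arguments $(t-u,t)$ by $(t,t+u)$ does not change a weak-star limit, and $c_{r,1}=\theta/r$. ∎

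The atom in the lemma is at most $1-F(\cdot\,;t-)$, and also at most $F(\cdot\,;t)$. Take $w=(s^a,t^b)$ with $s<t$ and $n=a+b$. Slide one block to the other and integrate, using Lemma A.1 for the boundary value. For almost all $s<t$ we obtain
$$
1-F(w;t-)\ge(1-G_{a,n}(s))\,e^{-\Theta(s,t)/b}, \tag{A.3}
$$
$$
F(w;s)\ge G_{a,n}(t)\,e^{-\Theta(s,t)/a}, \tag{A.4}
$$
$$
F(w;s-)\ge G_{0,n}(t)-\Theta(s,t). \tag{A.5}
$$
The case $e=0$ of the lemma shows that (A.3) also holds for $a=0$, and (A.4) for $b=0$.

*Proof of (i).* Assume that $\Theta(\alpha,y)<\infty$. Limits below are taken outside null sets. We first show that $G_{0,n}(\alpha+)=0$ for $n\ge2$.

By (A.3) with $a=0$, we have $G_{0,n}(t)\le G_{0,n}(s)+\Theta(s,t)$, so $\ell=G_{0,n}(\alpha+)$ exists. For $w=(s,t^{n-1})$, (A.3) and (A.4) give
$$
G_{1,n}(t)-\Theta(s,t)\le F(w;s)\le F(w;t-)\le G_{1,n}(s)+\Theta(s,t).
$$
Hence $G_{1,n}(\alpha+)$ exists, and $K(w;(s,t))\to0$ as $t\downarrow\alpha$, uniformly in $s$. Also $F(w;s-)\ge\ell-o(1)$ by (A.5).

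The event $E_v=\{T_1<T_2=\cdots=T_n\le v\}$ has positive probability. Exchanging $T_1$ and $T_{n+1}$ shows that
$$
\mathrm{pr}(T_{n+1}<T_1\mid E_v)=\mathrm{pr}(T_1<T_{n+1}<T_2\mid E_v).
$$
As $v\downarrow\alpha$, the left side is at least $\ell-o(1)$ and the right side tends to zero. So $\ell=0$.

Now take any $x$ and $y$ with $n\ge2$ and $R=R(y)\ge1$, and put $N=n-R$. For $s$ near $\alpha$ and $t$ slightly above $y$, the sorted data satisfy $x\ge(s^N,t^R)$. By Theorem 4.1, $1-G_{N,n}\ge(R/n)(1-G_{0,n})$. So monotonicity and (A.3) give
$$
S(x;y)\ge1-F(s^N,t^R;t-)\ge\frac Rn\,(1-G_{0,n}(s))\,e^{-\Theta(s,t)/R}.
$$
Letting $s\downarrow\alpha$ and $t\downarrow y$ proves the first bound in (4.2). The upper bound in (4.3) follows from $e^{-u}\ge1-u$.

For $n=1$, the case $n=2$ gives
$$
G_{0,1}(t)=E\{F(t,T_2;t-)\mid T_1=t\}\le\tfrac12\{G_{0,1}(t)+\Theta(\alpha,t)\}.
$$
Hence $G_{0,1}(\alpha+)=0$, and the same argument applies. The remaining bounds follow by considering $-T_1,-T_2,\ldots$, which is monotone and regular with the reflected tie intensity.

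*Proof of (ii).* Fix $t>\tau$ outside all the exceptional null sets. At this point put
$$
\lambda_n=nG_{0,n}/A_n,\qquad\rho_n=n(1-G_{n,n})/A_n.
$$
By Theorem 4.1,
$$
A_n=\frac n{n+\lambda_n+\rho_n},\qquad G_{j,n}=\frac{j+\lambda_n}{n+\lambda_n+\rho_n}.
$$
The ratio $A_n=f_{n+1}/f_n$ is non-decreasing in $n$, because $f_n/f_1$ is a moment sequence. So (4.3) gives $\lambda_n\le\lambda:=\Theta(\alpha,t)/A_1$. We show that $\rho_n=O(n^\epsilon)$.

Let $m_{j,r}$ be the density at $t$ of the event that $T_1=\cdots=T_j=t$ and the next $r$ times exceed $t$. Any such sample $x$, with $j+r=n$, dominates $(t^j,u^r)$ for $u$ slightly above $t$. Hence $F(x;t)\le G_{j,n}$. It follows that $m_{j+1,r}\le G_{j,n}m_{j,r}$ and $m_{j,r+1}\ge(1-G_{j,n})m_{j,r}$. Therefore
$$
(\rho_n+n-j)\,m_{j+1,n-j}\le(\lambda+j)\,m_{j,n-j+1},\qquad 1\le j\le n.
$$
Chain these inequalities, using $m_{1,n}\le f_1$ and $m_{n+1,0}=f_1A_1\cdots A_n$. The result is
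$$
\prod_{k=1}^n\frac{\rho_n+k-1}{\rho_k+k+\lambda}\le\prod_{k=1}^n\Bigl(1+\frac\lambda k\Bigr).
$$

Fix $m$, and suppose that $n\ge m$ and $\rho_n=\max_{k\le n}\rho_k\ge1$. The first $m$ factors on the left are each at least $\rho_n/C_m$. For $k>m$, the $k$th factor is at least $\{1+(1+\lambda)/k\}^{-1}$. Hence $\rho_n^m\le C_m'n^{1+2\lambda}$. A bound at such record times bounds the whole sequence. Since $m$ is arbitrary, $\rho_n=O(n^\epsilon)$.

Let $x\in(\alpha,\tau]^n$ and $y\le\tau$, with $N=N(y)\ge1$. Then $x\le(s^N,t^{n-N})$ for $y<s<t$. Use (A.4) and let $s\downarrow y$. Since $G_{N,n}\ge(N/n)(1-\rho_n/n)$, we find
$$
nF(x;y)-N(y)\ge-\rho_n-\Theta(\alpha,t).
$$
This is trivial when $N(y)=0$. Together with (4.3), it settles $y\le\tau$. For $y>\tau$, use $R(y)=0$ and $S(x;y)\le S(x;\tau)$. ∎

### A.3 Proof of Theorem 4.3

Generate the continuation from independent uniform variables $U_{n+1},U_{n+2},\ldots$ by inverting $F$. If $N_m(y)$ is the count at stage $m$, then
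$$
N_{m+1}(y)=N_m(y)+\mathbf 1\{U_{m+1}\le F(T[m];y)\}.
$$
Suppose that $\Theta<\infty$. By (4.3), the conditional mean increment of $N_m(y)/m$ is at most $\Theta/m^2$ in absolute value. So this bounded sequence converges almost surely for all rational $y$, and we define $P_x(\alpha,\cdot\,]$ by taking limits from the right.

With the same uniform variables, define $B_n(u)=u$ on $[0,1]$ and
$$
(m+1)B_{m+1}(u)=mB_m(u)+\mathbf 1\{U_{m+1}\le B_m(u)\}.
$$
These are the predictive distribution functions of the urn of Blackwell and MacQueen (1973), so they converge uniformly to a copy of $B$.

Suppose that $u=\{N(y)+\Theta(\alpha,y)\}/n\le1$; otherwise the upper bound is trivial. We claim that
$$
N_m(y)+\Theta(\alpha,y)\le mB_m(u),\qquad m\ge n.
$$
There is equality at $m=n$. If the claim holds at stage $m$, then (4.3) gives $F(T[m];y)\le B_m(u)$, so the next increments are ordered. Letting $m\to\infty$ gives the upper bound in (4.4). The lower bound is symmetric. The two bounds also show that $P_x$ is a probability measure on $I$.

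By (4.4), the distance from the bootstrap is at most $\lceil\Theta\rceil$ times the largest of $n$ uniform spacings. That spacing has mean $n^{-1}\sum_{j\le n}1/j$. The limit theorem follows because the uniform quantile process converges to a Brownian bridge and $N/n\to F_0$ uniformly.

For (ii), the upper bound in (4.4) remains valid, and $EP_x(\alpha,y]=F(x;y)$ for almost every $x$. Both $P_x(\alpha,y]$ and $B(N(y)/n)$ lie below $B(u)$, whose mean is at most $u$. Their mean absolute difference is therefore at most $2\Theta(\alpha,y)/n+|F(x;y)-N(y)/n|$. Now apply Theorem 4.2(ii). ∎

### A.4 Proof of Theorem 4.4

Add one traveller at $s$ to the data $x$, and write
$$
L(s)=F(x,s;s-),\qquad a(s)=K(x,s;\{s\}).
$$

**Lemma A.3.** *Under full regularity, the following hold for almost every $x$. Away from the values of $x$, we have $L'\le\theta a$ in the sense of distributions. At a value $v$ of multiplicity $d_v$, the function $a$ has the same limit $a_v$ from both sides, and $L$ jumps by $d_va_v$.*

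*Proof.* All the densities $f_d$ are now locally bounded above and away from zero. The two parts of Step 2 in Section A.1 add a block and enlarge a block, respectively. Both apply unchanged when further blocks are present. So (A.2) and Lemma A.2 hold with any configuration $z$ in place of $z^e$, which gives the first assertion.

For almost every configuration $z$, the proof of Lemma A.1 also applies with $z$ appended to every sample, at points $t$ not in $z$. By the extended form of (A.2), the left block of $(s^a,t^b)$ receives the fraction $c_{a+1,b}/c_{a,b}=a/(a+b)$ of the limiting atom. So the limits are again equally spaced in $j$. Take $z$ to be $x$ without the block at $v$, and apply this to the remaining $d_v+1$ individuals. ∎

*Step 1: a bound for each sample.* Put $J=(y,y']$ and $x=T[n]$. Abbreviate
$$
F=F(x;y),\quad S=S(x;y'),\quad N=N(y),\quad R=R(y'),\quad M=n-N-R.
$$
Let $p=P(\alpha,y]$ and $p'=P(y',\omega)$, and define
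$$
W=E(pp'\mid x),\qquad\kappa=1-\frac W{FS},\qquad\eta=(n+1)\kappa-1,
$$
$$
H=nF-N,\qquad H'=R-nS.
$$

Let $s\in J$. Moving the extra traveller beyond $y'$ and averaging gives
$$
L(s)\ge E\{P(\alpha,s)\,p'\mid x\}/S.
$$
The numerator is the integral of the increasing function $S(x,\cdot\,;y')$ over $(\alpha,s)$ with respect to $K(x;\cdot)$. The average of that function over $(\alpha,s)$ is at least its average $W/F$ over $(\alpha,y]$. Hence $L(s)\ge(1-\kappa)F(x;s-)$. By symmetry, $S(x,s;s)\ge(1-\kappa)S(x;s)$. For $s$ not in $x$, these two inequalities say that
$$
0\le u(s):=L(s)-(1-\kappa)F(x;s)\le\kappa-a(s). \tag{A.6}
$$
In particular $a\le\kappa$, and $\delta_v=\kappa-a_v\ge0$ at each hotel $v\in J$.

The hotels cut $J$ into gaps. Within a gap, $du\le\kappa\theta\,ds-(1-\kappa)K(x;ds)$. At the left end of a gap, $u$ is at most $\delta_v$, or at most $\kappa$ for the first gap. At the right end, $u\ge0$. Let $q_n$ be the predictive probability of a new hotel in $J$. Summing over gaps gives
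$$
(1-\kappa)q_n\le\kappa\,\Theta(y,y')+\kappa+\sum_v\delta_v. \tag{A.7}
$$

By (A.6), $L$ increases across $J$ by at least $1-F-S-2\kappa$. By Lemma A.3, it increases by at most $\kappa\,\Theta(y,y')+\sum d_v(\kappa-\delta_v)$. Put $b=\Theta(y,y')+2$. Using $n\kappa\le1+\eta$ and $n(1-F-S)=M-H+H'$, we get
$$
0\le D_n:=n\sum_vd_v\delta_v\le(M+b)\eta+b+H-H'. \tag{A.8}
$$
Since $q_n\le1$, (A.7) also gives
$$
nq_n\le b(1+\eta)+D_n. \tag{A.9}
$$

*Step 2: three martingales.* As sequences in $n$, both $H$ and $H'$ are martingales. By (4.3) they are at most $\Theta(\alpha,y')$, so they are bounded in $L^1$. Expanding the products shows that
$$
Y:=nFS\eta+HH'=-E\{(N-np)(R-np')+npp'\mid T[n]\}.
$$
Given $P$, the expression in braces is a martingale. Hence $Y$ is a martingale too.

Fix $n_0\ge2$ and $\beta>0$, and work on the event that $\min(N,M,R)\ge\beta n$ at time $n_0$. Let $\sigma$ be the first later time at which this inequality fails. Up to and including time $\sigma$, all three counts are at least $\beta n/2$. If $P(J)=0$ there is nothing to prove. Otherwise, countably many events $\{\sigma=\infty\}$ cover the event in the theorem, up to a null set.

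By (A.8), $\eta\ge-(b+|H|+|H'|)/(M+b)$. Also $HH'\ge-\Theta(\alpha,y')(|H|+|H'|)$. So $Y\ge-C(1+|H|+|H'|)$ up to time $\sigma$, and the stopped martingale $Y$ is bounded in $L^1$.

On $\{\sigma=\infty\}$, all of $Y$, $H$ and $H'$ therefore converge, and $FS\to pp'>0$. Thus $n\eta$ converges. By (A.8) and (A.9), $D_n$ and $nq_n$ are bounded.

*Step 3: convergence.* Up to time $\sigma$ we have
$$
nq_n\le C(1+|Y|+|H|+|H'|). \tag{A.10}
$$
If $F,S\ge\beta/4$, this follows from (A.8), (A.9) and the lower bound on $HH'$. Otherwise $|H|+|H'|\ge\beta n/4$, and it follows from $q_n\le1$.

By exchangeability of $T_{n+1}$ and $T_{n+2}$,
$$
E(q_{n+1}\mid x)=\int_{J\setminus x}\{1-a(s)\}\,K(x;ds)\ge(1-\kappa)q_n.
$$
Since $(n+1)(1-\kappa)=n-\eta$, the sequence $nq_n+\sum_{n_0\le j<n}\eta_j^+q_j$ is a submartingale. Stop it at $\sigma$, or just before the predictable sum exceeds a fixed level. By (A.10), the stopped process is bounded in $L^1$ and so converges.

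On $\{\sigma=\infty\}$ the terms of the sum are $O(j^{-2})$. Letting the level increase, we see that $nq_n$ has a finite limit $\Lambda$. The martingale $k_n-\sum_{j<n}q_j$ has conditional variance $O(\log n)$, so it is $o(\log n)$. Therefore $k_n/\log n\to\Lambda$.

*Step 4: the bound on $\Lambda$.* We show that, for each $m$, there are infinitely many $n$ at which every hotel in $J$ has more than $m$ occupants.

Condition on $P$, and let travellers arrive in a unit-rate Poisson process, so that occupancies are independent. The number of hotels in $J$ at time $t$ is almost surely $O(\log t)$, and its variance is at most its mean $\mu(t)$. So $\mu(t)=O(\log t)$.

Let $\mu_m(t)$ be the mean number of hotels in $J$ with between $1$ and $m$ occupants. Integrating the Poisson probabilities gives $\int_0^t\mu_m(s)\,ds/s\le m\mu(t)$. Hence $\mu_m$ is bounded along a sequence of times tending to infinity. The chance that any one atom has between $1$ and $m$ occupants is bounded away from one. So the chance that there is no such hotel is bounded away from zero along that sequence. The Hewitt–Savage law now gives the assertion.

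Since $D_n$ is bounded, it follows that $\liminf n\sum_v\delta_v=0$. If $P$ charges every open interval, apply this to $(y_0,y']$ with rational $y_0<y$. Eventually the first gap of that interval misses $J$, so the isolated term $\kappa$ in (A.7) is not needed to bound $q_n$. As $n\kappa\to1$, we obtain $\Lambda\le\Theta(y_0,y')$. Let $y_0\uparrow y$. ∎

### A.5 Proof of Theorem 6.1

Let $r=\lceil\delta n\rceil$. We consider records of at most $n$ individuals, at least $r$ of whom are known to survive beyond $y$. Sort a record of size $n'$ by time, with failures before censorings at ties and the known survivors last. Then, for $t\le y$,
$$
\hat S_D(t)=\frac{R(t)}{n'}\prod_j\Bigl(1+\frac1{R_j}\Bigr)\ \ge\ \frac rn. \tag{A.11}
$$
Here $R(t)$ is the number ranked after time $t$, and the product is over the censored individuals ranked before them. The number $R_j$ counts those ranked after individual $j$. The $R_j$ are distinct integers, each at least $r$.

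*Prediction.* Let $e_m$ be the essential supremum of $\sup_{t\le y}|S_D(t)-\hat S_D(t)|$ over records with at most $m$ censorings before $y$. Averaging (4.3) gives $e_0\le\Theta/r$.

Suppose that $D$ consists of $D'$ and one individual censored at $c<y$. Treat survival beyond $y$ as a single outcome. Let $\mu$ and $\hat\mu$ be the laws given by $S_{D'}$ and $\hat S_{D'}$, conditioned on survival beyond $c$. Then
$$
S_D(t)=\int S_{D'+s}(t)\,\mu(ds),\qquad \hat S_D(t)=\int\hat S_{D'+s}(t)\,\hat\mu(ds).
$$
The first identity is the tower property. For the second, use $S^*_{D'}$ as a prior. By beta conjugacy, the posterior is $S^*_{D'+s}$ after observing $s$, and $S^*_D$ after observing survival beyond $c$. So the law of $S_D^*$ is the $\hat\mu$-mixture of the laws of $S^*_{D'+s}$, and we take means.

As $s$ increases, the first factor in (A.11) for $D'+s$ jumps at most once, by a ratio of at most $1+1/r$. The product decreases, and by telescoping its total ratio is at most $1+1/r$. So $s\mapsto\hat S_{D'+s}(t)$ has total variation at most $2/r$. The survivor functions of $\mu$ and $\hat\mu$ differ by at most $2e_{m-1}/\hat S_{D'}(c)\le2ne_{m-1}/r$. Therefore
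$$
e_m\le(1+4n/r^2)\,e_{m-1},
$$
and $e_n\le(\Theta/r)\exp(4n^2/r^2)$, as required.

*The posterior.* Impute the individuals censored before $y$ one at a time, in two copies of the record. Use $\mu$ in the first copy and $\hat\mu$ in the second, with the same uniform variables. Let $\Delta_k$ be the uniform distance on $(\alpha,y]$ between the two failure counts after $k$ steps.

By (A.11), the two Kaplan–Meier curves used at the next step differ by at most $(1/r+n/r^2)\Delta_k$. By the first part of the theorem, the two imputation distribution functions then differ by at most $\pi_k=C(1+\Delta_k)/n$.

The second copy has failures only at the original failure times. So $\Delta_k$ is attained at one of those times, at one of their left limits, or at $y$. This gives at most $2n+1$ thresholds.

For each threshold, let $V_k$ count the steps so far at which it separated the two imputed values. Then $\exp(V_k-2\sum_{j<k}\pi_j)$ is a supermartingale. Let $Z$ be the maximum of the exponent over $k$ and over thresholds. The maximal inequality gives $\mathrm{pr}(Z>z)\le(2n+1)e^{-z}$. Moreover,
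$$
\Delta_k\le Z+\frac{2C}n\sum_{j<k}(1+\Delta_j).
$$
By Gronwall's inequality, the final discrepancy $\Delta$ satisfies $1+\Delta\le e^{2C}(1+Z)$. Hence $E\Delta\le C'(1+\log n)$.

Complete the first copy beyond $y$ from its conditional law, and apply Theorem 4.3 with $B$ independent of the imputations. This produces $P$ with its posterior law given $D$. If $N^*$ is the failure count of the second copy, the mixture identity above shows that $1-B(N^*(\cdot)/n)$ has the law of $S_D^*$ on $(\alpha,y]$. The two survivor functions differ by at most $\lceil\Theta\rceil+\Delta$ times the largest uniform spacing. Taking expectations completes the proof. ∎

## References

Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston.

Berti, P., Crimaldi, I., Pratelli, L. and Rigo, P. (2009). Rate of convergence of predictive distributions for dependent data. *Bernoulli* 15, 1351–1367.

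Bikhchandani, S., Segal, U. and Sharma, S. (1992). Stochastic dominance under Bayesian learning. *J. Econom. Theory* 56, 352–377.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1, 353–355.

Camerlenghi, F., Dolera, E., Favaro, S. and Mainini, E. (2022). Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models. arXiv:2201.12225.

Dempsey, W. and McCullagh, P. (2014a). The pilgrim process. arXiv:1412.1490.

Dempsey, W. and McCullagh, P. (2014b). Weak continuity of predictive distribution for Markov survival processes. arXiv:1411.5715.

Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* 14, 1–26.

Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. *J. R. Stat. Soc. B* 85, 1357–1391.

Franssen, S. and van der Vaart, A. (2021). The Bernstein–von Mises theorem for the Pitman–Yor process of nonnegative type. arXiv:2102.06059.

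Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* 18, 1259–1294.

Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* 32, 1492–1512.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* 15, 360–375.

Lo, A. Y. (1991). A characterization of the Dirichlet process. *Statist. Probab. Lett.* 12, 185–187.

Lo, A. Y. (1993). A Bayesian bootstrap for censored data. *Ann. Statist.* 21, 100–123.

Milgrom, P. R. (1981). Good news and bad news: representation theorems and applications. *Bell J. Econom.* 12, 380–391.

Norros, I. (1986). A compensator representation of multivariate life length distributions, with applications. *Scand. J. Statist.* 13, 99–112.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9, 130–134.

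Walker, S. and Muliere, P. (1999). A characterization of a neutral to the right prior via an extension of Johnson's sufficientness postulate. *Ann. Statist.* 27, 589–599.
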